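# FEDSPECTS: ONE-SHOT FEDERATED LONG-TERM FORECASTING AT OPTIMAL RISK AND COMMUNICATION COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One-shot federated forecasting from lag summaries has so far had only an asymptotic guarantee. For history length $L$ and horizon $H$, FedTinyTS uploads $L+H+2$ real numbers per client. With all dimensions fixed, its global model converges to a target that can differ from the pooled least-squares forecaster. We propose FedSpecTS, which uploads a randomly rounded spectrum of the lag profile, and prove a finite-sample guarantee for the pooled least-squares forecaster itself. For $N$ heterogeneous clients with $n$ training windows in total, the excess risk per forecast step is $O(L/n+L/(Nk))$, where $k$ is a resolution parameter. The constant depends only on the conditioning of the pooled Gram moment and the variance of the lag averages. Each client sends $O(k\log(1+(L+H)/k))$ bits on average when $1\le k\le L+H$, so the payload at fixed accuracy grows logarithmically with the horizon. We prove matching lower bounds for both the risk and the payload. No estimator improves the order $L/n$, and at no resolution can any protocol save more than a constant factor in bits, even with unlimited interaction.

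## 1 INTRODUCTION

Channel-independent linear models are competitive in long-term time series forecasting (Zeng et al., 2023), and a federation can fit them in one round by pooling second moments (Zhu et al., 2021; Alsulaimawi, 2026). Dense moments cost order $L^2+LH$ values per client. FedTinyTS (Anonymous, 2026) lowers this to $L+H+2$ by sending one value per lag and two scalars.

Theorem 1 of that paper proves that the one-shot global solve is consistent for fixed $L,H,N$. It gives the rate $n^{-1/2}$ under further empirical-process conditions. The limit is the population version of the compressed and reweighted procedure. Its distance from pooled least squares includes a compression error and an estimand shift, which need not vanish. The theorem also leaves open how the error depends on the dimensions and whether $L+H$ values are necessary.

A complete guarantee should meet three requirements. **(1) The pooled target.** Error should be measured against the forecaster that minimizes the pooled risk. **(2) Finite samples.** The bound should hold when $L$, $H$ and $N$ are large. **(3) Optimal communication.** The payload should be counted in bits and matched by a lower bound.

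FedSpecTS meets them in two phases. **Phase 1: Spectral Local Compression** moves each lag profile to the frequency domain, where its $\ell_1$ norm is bounded independently of the horizon, and rounds it at random. **Phase 2: Truncated Global Solve** adds the uploads and solves the reconstructed normal equations. Our contributions are as follows.

- We prove a finite-sample error bound for the pooled target (Theorem 1). It has no bias floor and no logarithmic factor, and it does not grow with $H$.
- We prove matching lower bounds (Theorem 2). They determine, up to constants, the upload needed for excess risk $\varepsilon$ at every attainable order of accuracy (Corollary 1). For $L/(N(L+H))\le\varepsilon\le L/N$, the total is
$$\Theta\Big(\frac L\varepsilon\log\Big(1+\frac{N(L+H)\varepsilon}{L}\Big)\Big)\ \text{bits}.$$
- Under a subset of the hypotheses of the FedTinyTS theorem, we obtain its two conclusions for the pooled target (Corollary 2). We also show that our encoder makes the payload of FedTinyTS itself logarithmic in $H$ (Proposition 1).

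## 2 RELATED WORK

**Analytic federated forecasting.** FedRidge recovers the centralized ridge solution exactly from dense moments (Alsulaimawi, 2026). FedTinyTS is the closest work to ours, and we use its reconstruction maps and its idea of summarizing a moment matrix by the first row. Zhang et al. (2026) build a compact forecaster on the classical fact that $L+H-1$ autocorrelations determine the stationary linear predictor, and make no minimality claim. Eldar et al. (2020) and Xu & Yang (2024) estimate Toeplitz covariances from subsampled or quantized observations, with operator-norm guarantees. To our knowledge, the number of bits needed to fit a federated multi-step forecaster has not been determined before.

**Distributed mean estimation.** Unbiased rounding with variable-length coding is standard (Alistarh et al., 2017; Suresh et al., 2017). Huang et al. (2019) give sparsity-sensitive bounds for it and prove their optimality, and our rounding step is of their type. Barnes et al. (2020) treat sparse Bernoulli means, and Ye & Fan (2026) treat sparse histograms. Sampling from a decomposition with small $\ell_1$ norm goes back to Maurey (Pisier, 1981) and underlies random Fourier features (Rahimi & Recht, 2007) and ATOMO (Wang et al., 2018). Our lower bound uses the rectangle property in the manner of Bar-Yossef et al. (2004) and Huang et al. (2019).

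Those results control the error of an average, and a forecaster is a nonlinear function of an average. For the upper bound, we show that the rounding noise is not amplified by the Toeplitz solve (Lemmas 1 and 2). For the lower bound, we show that an accurate forecaster reveals the clients' spectra. We must also keep the pooled Gram moment well conditioned, which makes the clients' inputs dependent (Section B.6).

## 3 PROPOSED METHOD

Write $D=L+H$. Each of the $N$ clients holds one or more channels. Channel $c$ consists of $x_{c,0},\dots,x_{c,q_c+D-2}$ and gives $q_c$ windows at stride one, each with $L$ inputs and $H$ targets. We assume $q_c\ge D$ throughout. Client $i$ has $n_i=\sum_{c\in i}q_c$ rows, and $n=\sum_in_i$. Its raw moments are $\mathcal S_{xx,i}=X_i^\top X_i/n_i$ and $\mathcal S_{xy,i}=X_i^\top Y_i/n_i$, where $X_i$ and $Y_i$ stack its inputs and targets. For a profile $g=(g[0],\dots,g[D-1])$, define
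$$\mathcal T(g)[a,b]=g[|a-b|],\qquad \mathcal H(g)[a,h]=g[L+h-a],\qquad 0\le a,b<L,\quad 0\le h<H.$$
The public parameters are $n$, a resolution $K=Nk>0$, and an eigenvalue floor $m>0$.

### 3.1 Phase 1: Spectral Local Compression

Extend each channel by zeros, and let $u_c$ be $x_c$ with all but its first $q_c$ samples set to zero. Client $i$ computes
$$g_i[\ell]=\frac1n\sum_{c\in i}\sum_t u_{c,t}\,x_{c,t+\ell},\qquad \ell\in\mathbb Z.$$
On lags $0\le\ell<D$, the sum $\hat\gamma=\sum_ig_i$ is the first row of the pooled raw moments.

Let $\chi[\ell]=\min\{1,(2-|\ell|/D)_+\}$ be the de la Vallée Poussin window, let $\operatorname{cas}=\cos+\sin$, and let $\omega_j=2\pi j/(3D)$. For $0\le j<3D$, the client forms
$$p_{ij}=\frac1{3D}\sum_{|\ell|<2D}\chi[\ell]\,g_i[\ell]\operatorname{cas}(\ell\omega_j),\qquad z_{ij}=\lfloor Kp_{ij}+U_{ij}\rfloor,$$
where the $U_{ij}$ are independent and uniform on $[0,1)$. It uploads the integer vector $z_i$ in three parts. These are the Elias gamma code of $\|z_i\|_1+1$, the index of $(|z_{ij}|)_j$ among nonnegative integer vectors with that sum, and the signs of the nonzero entries.

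### 3.2 Phase 2: Truncated Global Solve

For a symmetric matrix $A$, let $A^\dagger$ invert the eigenvalues of modulus at least $m/2$ and set the others to zero. The server computes
$$\tilde\gamma[\ell]=\frac1K\sum_{i,j}z_{ij}\operatorname{cas}(\ell\omega_j),\qquad \hat\Theta=\mathcal T(\tilde\gamma)^\dagger\,\mathcal H(\tilde\gamma).$$
This is defined for every sample. The server can return the model to the clients by broadcasting $\sum_iz_i$ in the same code.

## 4 PERFORMANCE GUARANTEES

### 4.1 Setup

**Assumption 1** (Stationary channels). *For $0\le\ell<D$, the moment $\mathbb E[x_{c,t}x_{c,t+\ell}]=\varrho_c[\ell]$ is the same for all observed pairs. The pooled profile $\gamma=n^{-1}\sum_cq_c\varrho_c$ is scaled so that $\gamma[0]\le2$.*

**Assumption 2** (Pooled conditioning). *The matrix $\Gamma=\mathcal T(\gamma)$ satisfies $mI\preceq\Gamma\preceq MI$.*

**Assumption 3** (Variance of lag averages). *We have $\operatorname{Var}\hat\gamma[\ell]\le v/n$ for $0\le\ell<D$, and $\operatorname{Var}(\sum_{\ell<L}f_\ell\hat\gamma[\ell])\le v\|f\|_2^2/n$ for all $f\in\mathbb R^L$.*

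Channels may have different laws, and their spectra may contain lines. Assumption 2 is the pooled, unweighted analogue of Assumption 4 of FedTinyTS, and $M=2L$ is always admissible. The first condition in Assumption 3 implies the second with $Lv$ in place of $v$. Independent Gaussian channels with spectral densities at most $\varphi_{\max}$ satisfy both with $v=2\varphi_{\max}^2$. Section B.5 verifies this and covers linear processes with four moments.

The pooled least-squares forecaster and the excess mean squared error per forecast step are
$$\Theta^*=\Gamma^{-1}\mathcal H(\gamma),\qquad \mathcal E(\Theta)=\tfrac1H\|\Gamma^{1/2}(\Theta-\Theta^*)\|_F^2.$$
Communication is described by the function
$$\psi(k)=k\log(1+D/k)+D\log(1+k/D).$$

### 4.2 Long-Term Forecasting Error

**Theorem 1** (Finite-sample accuracy of the one-shot global solve). *Under Assumptions 1–3, for all $L,H,N$ and every $K=Nk>0$,*
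$$\frac1H\,\mathbb E\|\hat\Theta-\Theta^*\|_F^2\le\frac{120L}{m^3}\Big(\frac vn+\frac{\min\{22M,\,D/k\}}{K}\Big),$$
*and $\mathbb E\,\mathcal E(\hat\Theta)$ is at most $M$ times the right side. The expected total upload is at most $N(2+234\,\psi(k))$ bits.*

For fixed $m,M,v$, the solve is consistent whenever $L/n\to0$ and $L/K\to0$, however $H$ and $N$ grow subject to $q_c\ge D$. Taking $K=n$ gives $k\ge D$. The parameter error is then at most $120(v+1)L/(m^3n)$, which does not involve $M$.

### 4.3 Communication Cost

The lower bound allows interactive randomized protocols that halt on every input. Every bit a client sends is visible to all parties. The earlier bits and the shared randomness determine who speaks next, when to stop, and what to output. Only client bits are charged. Since the server holds no data, this model includes unlimited free feedback.

Let $D\ge4$, and give each client one channel with $n/N$ rows, where $n/N$ is a multiple of $D$. Let $\mathcal P$ be the class of such federations with independent clients that satisfy Assumptions 1–3 with $m=1/2$, $M=2$ and $v=8$.

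**Theorem 2** (Lower bounds). *There is a universal $c_0>0$ with the following properties.*

*(i) Every estimator, even with access to all the data, has $\sup_{\mathcal P}\mathbb E\,\mathcal E\ge c_0L/n$.*

*(ii) For every integer $K\ge L$, a protocol with $\sup_{\mathcal P}\mathbb E\,\mathcal E\le c_0L/K$ uploads at least $c_0N(1+\psi(K/N))$ expected bits on some member of $\mathcal P$.*

**Corollary 1** (Communication complexity). *There is a universal $C_0$ such that, for $C_0L/n\le\varepsilon\le c_0$, the least worst-case expected upload achieving $\sup_{\mathcal P}\mathbb E\,\mathcal E\le\varepsilon$ is*
$$\Theta\Big(N+N\psi\Big(\frac{L}{N\varepsilon}\Big)\Big),$$
*with universal constants. FedSpecTS attains it in one round.*

Table 1: Optimal average upload per client, with $k=L/(N\varepsilon)$.

| Regime | Bits, up to constants |
|---|---|
| $k\le1$ | $1+k\log D$ |
| $1\le k\le D$ | $k\log(1+D/k)$ |
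| $k\ge D$ | $D\log(1+k/D)$ |

A payload linear in $L+H$ is therefore needed only when $\varepsilon$ is of order $L/(ND)$ or smaller.

### 4.4 Comparison with FedTinyTS

Assumptions 1–3 differ from the asymptotic hypotheses of FedTinyTS, so we also compare the two protocols under the latter.

**Corollary 2** (Fixed dimensions). *Drop Assumptions 1–3. Fix $L,H,N$ and the set of channels, and let the channels of each client be initial segments, of a common growing length, of fixed random sequences. Suppose that $\mathcal S_{xx,i}$ and $\mathcal S_{xy,i}$ converge in probability to constants $\mathcal S^*_{xx,i}$ and $\mathcal S^*_{xy,i}$, that $n_i/n\to\lambda_i>0$, and that $\sum_i\lambda_i\mathcal S^*_{xx,i}\succeq mI$. With $K=n$,*
$$\hat\Theta\xrightarrow{p}\Theta^*_{\rm OLS}=\Big(\sum_i\lambda_i\mathcal S^*_{xx,i}\Big)^{-1}\sum_i\lambda_i\mathcal S^*_{xy,i}.$$
*If the moments and proportions converge at rate $n^{-1/2}$, so does $\hat\Theta$. If $\sup_{c,t}\mathbb Ex_{c,t}^2<\infty$, then $\hat\Theta$ is within $O_p(1/n)$ of the centralized least-squares estimate.*

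The moment, proportion and eigenvalue conditions follow from Assumptions 1, 4 and 5 of FedTinyTS. In particular, its Huber weights are at most one, so its eigenvalue floor also holds for the raw moments. Its quantile, stopping and spectral-separation conditions are not needed here.

Our protocol omits Huber weights. If the robust target is preferred, the encoder can be used inside FedTinyTS.

**Proposition 1** (A compressed FedTinyTS). *Fix data in which every channel has mean square at most one. Run FedTinyTS with precision cap $\kappa$, and suppose that the coefficient matrix $A_g$ of its global solve is invertible. Replace each cross-lag profile by the Phase 1 message computed with $u_{c,t}=w_{c,t}x_{c,t}$ for $t<q_c$, with $n_i$ for $n$, and with $k$ for $K$. Here $w_{c,t}$ is the terminal Huber weight of window $t$. The resulting model $\Theta_g'$ and the original model $\Theta_g$ satisfy*
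$$\frac1H\,\mathbb E\|\Theta_g'-\Theta_g\|_F^2\le36\kappa\,\|A_g^{-1}\|_2^2\,\frac{L}{Nk}.$$
*Each client uploads $L+2$ real numbers and at most $2+162\,\psi(k)$ expected bits.*

## 5 CONCLUSION

One round of randomly rounded spectra suffices to fit the pooled linear forecaster at the optimal order of both risk and communication. At fixed accuracy the horizon enters the payload only through a logarithm, and interaction saves at most a constant factor.

The results are sharp in $L,H,N,n$ and $\varepsilon$ for fixed $m,M,v$. We do not claim the best dependence on $m$ or $M$, the numerical constants are not optimized, and we report no experiments. The communication lower bound uses heterogeneous periodic clients, so narrower classes may admit smaller messages. Personalization is not analyzed.

## A MATHEMATICAL NOTATION

An unmarked norm is Euclidean for vectors and spectral for matrices, and $e_j$ is a coordinate vector. Logarithms are natural, $\operatorname{Ent}$ is Shannon entropy, and $\mathsf h$ is differential entropy.

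For a finitely supported sequence, $\mathcal Fy(\omega)=\sum_ty_te^{-\mathrm it\omega}$. Integrals and convolutions on the circle use the uniform probability measure. The Fejér kernel $F_d$ is the transform of $(1-|\ell|/d)_+$. It is nonnegative, has integral one and degree below $d$, and its $d$ translates by multiples of $2\pi/d$ sum to $d$. For real $y$,
$$\Big|\sum_\ell y_\ell\operatorname{cas}(\ell\omega)\Big|\le\sqrt2\,|\mathcal Fy(\omega)|.\tag{A1}$$

The function $\psi$ is increasing and concave with $\psi(0)=0$, so $\psi(Ck)\le C\psi(k)$ for $C\ge1$. Also,
$$\psi(k)\le\min\{k\log(e(1+D/k)),\ D\log(e(1+k/D))\}.\tag{A2}$$

## B THEORETICAL ANALYSIS

### B.1 Spectral Mass of the Upload

**Lemma 1** (Inversion and spectral mass). *For any data and any finitely supported sequences $u_c$,*

*(a) $\sum_jp_{ij}\operatorname{cas}(\ell\omega_j)=g_i[\ell]$ for $0\le\ell<D$;*

*(b) $\sum_j|p_{ij}|\le\frac{3\sqrt2}{2n}\sum_{c\in i}(\|u_c\|^2+\|x_c\|^2)$.*

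*Under Assumptions 1–2, with $u_c$ as in Phase 1,*

*(c) $\mathbb E\sum_{i,j}|p_{ij}|\le13$, and $\mathbb E\sum_{i,j}|p_{ij}|\,|\mathcal Ff(\omega_j)|^2\le11M\|f\|^2$ for all $f\in\mathbb R^L$.*

The first bound in (c) controls the message length, and the second controls the rounding noise in the Gram moment.

*Proof.* The sum $\sum_j\operatorname{cas}(\ell\omega_j)\operatorname{cas}(\ell'\omega_j)$ equals $3D$ if $\ell\equiv\ell'\pmod{3D}$ and vanishes otherwise. For $0\le\ell<D$ and $|\ell'|<2D$, congruence forces equality. Since $\chi[\ell]=1$, this proves (a).

We have $\mathcal Fg_i=n^{-1}\sum_{c\in i}\overline{\mathcal Fu_c}\,\mathcal Fx_c$, so
$$|\mathcal Fg_i|\le I_i:=\frac1{2n}\sum_{c\in i}\big(|\mathcal Fu_c|^2+|\mathcal Fx_c|^2\big).$$
Also $|\mathcal F\chi|=|2F_{2D}-F_D|\le F:=2F_{2D}+F_D$. By (A1), $|p_{ij}|\le\frac{\sqrt2}{3D}(F*I_i)(\omega_j)$. The trigonometric polynomial $(F*I_i)|\mathcal Ff|^2$ has degree below $3D$, so its grid average equals its integral. Hence
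$$\sum_j|p_{ij}|\,|\mathcal Ff(\omega_j)|^2\le\sqrt2\int F(\phi)\int I_i(\omega)\,|\mathcal Ff(\omega+\phi)|^2\,d\omega\,d\phi.\tag{B1}$$
Taking $f=e_0$ and using $\int F=3$ gives (b). The segments $u_c$ and $x_c$ have lengths $q_c$ and at most $2q_c$. Thus $\mathbb E\sum_{i,j}|p_{ij}|\le3\sqrt2\cdot\frac32\gamma[0]\le13$.

For fixed $\phi$, the function $\mathcal Ff(\cdot+\phi)$ is the transform of some $f'\in\mathbb C^L$ with $\|f'\|=\|f\|$. Let $\Gamma_c=\mathcal T(\varrho_c)$ and $\Phi[a,b]=1-|a-b|/L$. A segment $y$ of channel $c$ with length $T\ge L$ contains $T-\ell$ pairs at lag $\ell<L$. Therefore
$$\mathbb E\int|\mathcal Fy|^2|\mathcal Ff'|^2=f'^*\big[(T-L)\Gamma_c+L\,\Phi\circ\Gamma_c\big]f',$$
where $\circ$ is the entrywise product. The matrix $\Phi$ is positive semidefinite with unit diagonal. The Schur product theorem gives $\Phi\circ\Gamma_c\succeq0$ and $\Phi\circ\Gamma\preceq MI$. Summing over both segments and all channels, and using $L\le q_c$, we obtain
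$$\mathbb E\sum_i\int I_i\,|\mathcal Ff'|^2\le f'^*\big[\tfrac32\Gamma+\Phi\circ\Gamma\big]f'\le\tfrac52M\|f\|^2.$$
Substitution in (B1) proves (c), because $3\sqrt2\cdot\frac52\le11$. □

### B.2 Stability of the Truncated Solve

**Lemma 2** (Second-moment perturbation bound). *Let $\Gamma\succeq mI$ and $\Theta$ be deterministic. Let $\Delta$ be a random symmetric matrix with $\mathbb E\|\Delta f\|^2\le\eta^2\|f\|^2$ for each fixed $f$, and let $\mathbb E\|\Xi\|_F^2\le\beta^2$. Then*
$$\big(\mathbb E\|(\Gamma+\Delta)^\dagger(\Gamma\Theta+\Xi)-\Theta\|_F^2\big)^{1/2}\le\frac2m\big(\beta+2\eta\|\Theta\|_F\big).$$

No bound on $\|\Delta\|$ is required, which is why Theorem 1 has no logarithmic factor.

*Proof.* Let $A=\Gamma+\Delta$, and let $Q$ project onto its eigenvectors with eigenvalues of modulus below $m/2$. Then $\|QAg\|\le\frac m2\|Qg\|$ for all $g$, and
$$Qf=QA\Gamma^{-1}f-Q\Delta\Gamma^{-1}f.$$
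Put $\rho=\sup_{\|f\|=1}(\mathbb E\|Qf\|^2)^{1/2}\le1$. The vector $\Gamma^{-1}f$ is deterministic with norm at most $1/m$. Minkowski's inequality therefore gives $\rho\le\rho/2+\eta/m$, so $\rho\le2\eta/m$.

Since $A^\dagger A=I-Q$, the error equals $A^\dagger(\Xi-\Delta\Theta)-Q\Theta$. Use $\|A^\dagger\|\le2/m$, and apply the bounds for $\Delta$ and $Q$ to each column of $\Theta$. □

### B.3 Proof of the Finite-Sample Bound

*Proof of Theorem 1.* Given the data, the $z_{ij}$ are independent and satisfy
$$\mathbb Ez_{ij}=Kp_{ij},\qquad\mathbb E|z_{ij}|=K|p_{ij}|,\qquad\operatorname{Var}z_{ij}\le\min\{K|p_{ij}|,\tfrac14\}.$$
By Lemma 1(a), $\zeta=\tilde\gamma-\hat\gamma$ is conditionally centered. For $f\in\mathbb R^D$,
$$\mathbb E(f^\top\zeta)^2\le\mathbb E\sum_{i,j}\min\Big\{\frac{|p_{ij}|}K,\frac1{4K^2}\Big\}\Big(\sum_\ell f_\ell\operatorname{cas}(\ell\omega_j)\Big)^2.$$
Using the second term of the minimum and orthogonality, this is at most $3ND\|f\|^2/(4K^2)\le D\|f\|^2/(kK)$. If $f$ is supported on the first $L$ lags, the first term gives $22M\|f\|^2/K$ by (A1) and Lemma 1(c). The same bound holds for every $f=e_\ell$, since $|\mathcal Fe_\ell|=|\mathcal Fe_0|$.

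Set
$$\delta=\tilde\gamma-\gamma,\qquad \sigma^2=\frac vn+\frac{\min\{22M,D/k\}}K.$$
The estimator $\hat\gamma$ is unbiased and uncorrelated with $\zeta$. Assumption 3 then gives $\mathbb E(f^\top\delta)^2\le\sigma^2\|f\|^2$ for both types of $f$.

It follows that $\mathbb E\|\mathcal H(\delta)\|_F^2\le LH\sigma^2$. For $f\in\mathbb R^L$ extended by zeros,
$$(\mathcal T(\delta)f)_a=\delta[0]f_a+\sum_{\ell=1}^{L-1}\delta[\ell](f_{a+\ell}+f_{a-\ell}).$$
These coefficients have squared norm at most $2\|f\|^2$, so $\mathbb E\|\mathcal T(\delta)f\|^2\le2L\sigma^2\|f\|^2$. Each column $\theta$ of $\Theta^*$ has pooled risk $\gamma[0]-\theta^\top\Gamma\theta\ge0$, so $\|\Theta^*\|_F^2\le2H/m$. Lemma 2 and $m\le\gamma[0]\le2$ now yield
$$\mathbb E\|\hat\Theta-\Theta^*\|_F^2\le\frac{4LH\sigma^2}{m^2}\Big(1+\frac4{\sqrt m}\Big)^2\le\frac{120LH\sigma^2}{m^3}.$$
The excess-risk bound follows from $\Gamma\preceq MI$.

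For the message length, let $s=\|z_i\|_1$ and $b=\log_2\binom{s+3D}{s}$. The three parts of the code use at most $2b+1$, $b+1$ and $\min\{s,3D\}\le b$ bits. The entropy bound on binomial coefficients gives $b\log2\le3\psi(s/3)\le3\psi(s)$. The length is thus at most $2+18\psi(s)$. Lemma 1(c) gives $\mathbb E\sum_i\|z_i\|_1\le13K$. By Jensen's inequality, the expected total is at most $2N+18N\psi(13k)\le N(2+234\psi(k))$. □

### B.4 A Family of Hard Federations

Let $J=\lfloor D/4\rfloor$, so that $4J\le D\le7J$. For $1\le j\le J$ and $\xi\in\mathbb R^J$, put
$$\theta_j=\frac{2\pi(2j-1)}D,\qquad g_\xi[\ell]=\sum_j\xi_j\cos(\ell\theta_j),\qquad\mathcal T_\xi=\mathcal T(g_\xi),\qquad\mathcal H_\xi=\mathcal H(g_\xi).$$
For an integer $s$ with $L/7\le s\le J$, the *$s$-blocks* split $\{1,\dots,J\}$ into consecutive groups of $w=\lceil J/s\rceil\le2J/s$ indices, the last possibly shorter. There are between $s/2$ and $s$ blocks.

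**Lemma 3** (Periodic instances).

*(a) If all $\xi_j\ge-2/D$, there is a stationary process with profile $e_0+g_\xi$. Its empirical profile over any multiple of $D$ rows is exactly $e_0+g_\xi$.*

*(b) $\frac{LH}{2\pi}\|\xi\|^2\le\|\mathcal H_\xi\|_F^2\le LH\|\xi\|^2$.*

*(c) $\|\mathcal T_\xi\|\le\frac D2\|\xi\|_\infty$. If $\sum|\xi_j|\le\beta/s$ on each $s$-block, then $\|\mathcal T_\xi\|\le92\beta$.*

These instances have no sampling error, so they isolate the cost of communication.

*Proof.* (a) The residues $\pm(2j-1)$ are distinct modulo $D$. Set $\mu_r=1/D+\xi_j/2\ge0$ at these residues and $\mu_r=1/D$ elsewhere. The sequence $y_t=\sum_r\sqrt{\mu_r}\,e^{2\pi\mathrm irt/D}$ is real and $D$-periodic. For $0\le\ell<D$, the average of $y_ty_{t+\ell}$ over a period is $\sum_r\mu_re^{2\pi\mathrm ir\ell/D}=(e_0+g_\xi)[\ell]$. A uniformly random time shift of $y$ is the required process.

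(b) Let $d=\min\{L,H\}$, so that $LH\le dD\le2LH$. Lag $\ell$ occurs $\nu_\ell=\min\{\ell,D-\ell,d\}$ times in $\mathcal H$. Since $d\le D/2$,
$$d\ge\nu_\ell\ge\frac{2d}D\min\{\ell,D-\ell\}\ge\frac{2d}\pi\sin^2\frac{\pi\ell}D=\frac d\pi\Big(1-\cos\frac{2\pi\ell}D\Big).$$
Parseval's identity gives $\sum_{\ell<D}g_\xi[\ell]^2=\frac D2\|\xi\|^2$. No two of the residues $\pm(2j-1)$ are adjacent modulo $D$, so $\sum_{\ell<D}\cos(2\pi\ell/D)g_\xi[\ell]^2=0$. Both bounds follow.

(c) For real $f$, we have $f^\top\mathcal T_\xi f=\sum_j\xi_jG(\theta_j)$ with $G=|\mathcal Ff|^2$. Parseval's identity and the evenness of $G$ give $\sum_jG(\theta_j)\le\frac D2\|f\|^2$, which proves the first claim.

For the second we use the argument of Gallagher (1967). The frequencies of the blocks lie in consecutive arcs of length $4\pi w/D$. These arcs do not overlap, because their total length is at most $8\pi J/D\le2\pi$. On each arc, the maximum of $G$ is at most its average plus its total variation. By Cauchy–Schwarz, the total variation of $G$ on the circle is at most $4\pi L\|f\|^2$. The maxima therefore sum to at most
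$$\Big(\frac D{2w}+4\pi L\Big)\|f\|^2\le(3.5+28\pi)s\|f\|^2\le92s\|f\|^2.$$
Multiplying by $\beta/s$ proves the claim. □

If client $i$ holds the process with parameter $\xi_i$, the pooled profile is $e_0+g_{\bar\xi}$, where $\bar\xi=N^{-1}\sum_i\xi_i$. This federation belongs to $\mathcal P$ whenever $\|\mathcal T_{\bar\xi}\|\le1/2$.

We also need one elementary reduction. Suppose that $\|\Gamma-I\|\le\varsigma\le1/2$, and write $B=\Gamma\Theta^*$. Then $\|\Theta^*-B\|_F\le2\varsigma\|B\|_F$ and $\|\Theta-\Theta^*\|_F^2\le2H\mathcal E(\Theta)$ for every $\Theta$. Hence
$$\|\Theta-B\|_F^2\le4H\mathcal E(\Theta)+8\varsigma^2\|B\|_F^2.\tag{B2}$$
In Sections B.5 and B.6, $\hat\Theta$ denotes the output of an arbitrary estimator or protocol.

### B.5 Proof of the Sampling Lower Bound

We first verify Assumption 3 for linear processes. Suppose that independent channels are linear filters of independent centered innovations with unit variance and fourth moments at most $\mu_4$. Suppose also that their spectral densities are at most $\varphi_{\max}$. For $f\in\mathbb R^D$, the quadratic form $\sum_{t<q_c}\sum_\ell f_\ell x_{c,t}x_{c,t+\ell}$ has a matrix with squared Frobenius norm $q_c\|f\|^2$. Written in the innovations, it has a symmetric matrix $A$ with $\|A\|_F^2\le\varphi_{\max}^2q_c\|f\|^2$. Its variance is at most $\max\{2,\mu_4-1\}\|A\|_F^2$. Summing over channels gives $v=\max\{2,\mu_4-1\}\varphi_{\max}^2$.

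*Proof of Theorem 2(i).* We use Assouad's method (see Tsybakov, 2009). Draw $\xi$ uniformly from $\{\pm b\}^J$, where $b=1/(16\sqrt{Dn})$. Give the clients independent centered Gaussian processes with autocovariance $\mathbf 1\{\ell=0\}+(1-|\ell|/D)_+g_\xi[\ell]$. Their spectral density is
$$1+\tfrac12\sum_j\xi_j\big(F_D(\omega-\theta_j)+F_D(\omega+\theta_j)\big).$$
It is within $Db/2\le1/32$ of one. The federation therefore lies in $\mathcal P$, and (B2) holds with $\varsigma=1/32$.

The covariance matrix $\Sigma$ of all observations has dimension at most $2n$. Flipping one sign changes fewer than $2D$ entries per row, each by at most $2b$. Thus $\|\Sigma-\Sigma'\|_F^2\le16nDb^2=1/16$. The symmetrized Kullback–Leibler divergence is
$$\tfrac12\operatorname{tr}\big[\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\big]\le2\|\Sigma-\Sigma'\|_F^2\le\tfrac18.$$
By Pinsker's inequality, the two laws overlap in mass at least $1/2$. Since $\frac12[(x-b)^2+(x+b)^2]\ge b^2$, every estimator satisfies $\mathbb E\|\hat\xi-\xi\|^2\ge Jb^2/2$.

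The cross-moment $B_\xi$ is linear in $\xi$. Both $\nu_\ell$ and $g_\xi[\ell]$ are invariant under $\ell\mapsto D-\ell$, and $\frac12[(1-x)^2+x^2]\ge\frac14$. Lemma 3(b) then gives $\frac{LH}{8\pi}\|\xi\|^2\le\|B_\xi\|_F^2\le LH\|\xi\|^2$ on all of $\mathbb R^J$. Define $\hat\xi$ by projecting $\hat\Theta$ orthogonally onto $\{B_\xi:\xi\in\mathbb R^J\}$. By (B2),
$$4H\,\mathbb E\,\mathcal E(\hat\Theta)\ge\Big(\frac1{16\pi}-\frac1{128}\Big)LHJb^2.$$
The constant is positive and $Jb^2\ge1/(1792n)$, which proves the claim. □

### B.6 Proof of the Communication Lower Bound

*Proof of Theorem 2(ii).* Let $\mathsf B$ be the worst-case expected upload and put $k=K/N$. We show that $\mathsf B$ is at least a constant multiple of $N$, and then of $N\psi(k)$. The constant $c_0$ is decreased finitely many times.

**Step 1: the term $N$.** Let $s=\min\{J,L\}$. Let $\xi^\circ$ equal $1/(184s)$ at the first index of each $s$-block and zero elsewhere. Compare the federation in which all parameters vanish with the one in which only client $i$ is changed, to $\xi_i=N\xi^\circ$. Both lie in $\mathcal P$ by Lemma 3(c). The first has target zero. By Lemma 3(b) and $s\le L$, the second has a target with
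$$\|\Theta^\circ\|_F^2\ge\frac14\cdot\frac{LH}{2\pi}\cdot\frac{s/2}{(184s)^2}\ge c_1H$$
for a universal $c_1>0$.

If $\mathsf B\le N/2$, some client $i$ never speaks with probability at least $1/2$ in the first federation. Couple the coins and the other clients' data. On that event both runs give the same output, so the two expected excess risks sum to at least $\|\Theta^\circ\|_F^2/(8H)\ge c_1/8$. Each is at most $c_0$, which is impossible for small $c_0$. Hence $\mathsf B>N/2$.

In the next two steps we place a prior on $(\xi_1,\dots,\xi_N)$ that is supported in $\mathcal P$. By Markov's inequality, we can fix all coins and time shifts so that the prior-averaged excess risk is at most $3c_0L/K$ and the average upload is at most $3\mathsf B$. The transcript $\Pi$ is then a function of the parameters. Each bit constrains only its sender, so every level set of $\Pi$ is a product set across clients. Transcripts are prefix-free, so $\operatorname{Ent}(\Pi)\le3\mathsf B$.

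**Step 2: the case $k\le J/2$.** Put $p=k/J\le1/2$, $s=\min\{J,K\}\ge L/7$, and $\tau=s/K\le1$. Fix a large universal constant $A\ge4$ and let $\alpha=1/(2000A^2)$.

*The prior.* Under a reference law $P$, let the $Z_{ij}$ be independent Bernoulli($p$) variables, and put $W_j=\sum_iZ_{ij}$. Define
$$\xi_{ij}=\frac{\alpha(Z_{ij}-p)}k\ge-\frac2D,\qquad\text{so that}\qquad\bar\xi_j=\frac{\alpha(W_j-Np)}K.$$
The sum of the $W_j$ over an $s$-block has mean and variance at most $wNp\le2/\tau$. By Chebyshev's inequality, it exceeds $A/\tau$ with probability at most $8/A^2\le1/2$. Let $\mathcal G$ be the event that no block sum exceeds $A/\tau$. The blocks are independent, so $\log(1/P(\mathcal G))\le16s/A^2$.

Our prior is $\tilde P=P(\cdot\mid\mathcal G)$, with expectation $\tilde{\mathbb E}$. Jensen's inequality gives, for every random variable $X$,
$$\tilde{\mathbb E}X\le\log\mathbb E_Pe^X+16s/A^2.\tag{B3}$$
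On $\mathcal G$, each block has $\sum|\bar\xi_j|\le\alpha(A+2)/s$. Lemma 3(c) gives $\|\mathcal T_{\bar\xi}\|\le\varsigma:=138\alpha A<1/2$, so the prior is supported in $\mathcal P$.

*An accurate forecaster gives accurate counts.* Project $\hat\Theta$ orthogonally onto $\{\mathcal H_\xi\}$ to obtain $\hat\xi$, and set $\hat W_j=Np+K\hat\xi_j/\alpha$. Under $\tilde P$, each block is conditioned on an event of probability at least $1/2$. Hence $\tilde{\mathbb E}\sum_j(W_j-Np)^2\le2K$. Lemma 3(b) and (B2) yield
$$\tilde{\mathbb E}\|\hat W-W\|^2\le\Big(\frac{24\pi c_0}{\alpha^2}+32\pi\varsigma^2\Big)K\le\frac K{A^2},\tag{B4}$$
because $32\pi\varsigma^2<1/(2A^2)$ and $c_0$ is chosen after $A$.

*Accurate counts reveal the individual entries.* Let $\mathbb E_j$ denote expectation under $P$ given $\Pi$ and columns $1,\dots,j-1$ of $Z$. The conditioning event is a product set across clients. The entries $Z_{1j},\dots,Z_{Nj}$ are therefore conditionally independent, with means $r_{ij}$, say. Guess $Z_{ij}=1$ exactly when $r_{ij}>1/2$, and let $E_j$ count the wrong guesses in column $j$. Define
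$$V_j=\sum_ir_{ij}(1-r_{ij}),\qquad Y_j=\min\{\tau E_j,1\},\qquad X_j=\min\{\tau(W_j-\hat W_j)^2,1\}.$$
Since $\mathbb E_jE_j\le2V_j$, we have $\mathbb E_jY_j\le2\min\{\tau V_j,1\}$. Conditional independence also gives
$$\big|\mathbb E_je^{\mathrm i\sqrt\tau W_j}\big|=\prod_i\big[1-2r_{ij}(1-r_{ij})(1-\cos\sqrt\tau)\big]^{1/2}\le e^{-\tau V_j/3}.$$
The estimate $\hat W_j$ is determined by $\Pi$, and $\min\{x^2,1\}\ge(1-\cos x)/2$. Consequently,
$$\mathbb E_jX_j\ge\tfrac12\big(1-e^{-\tau V_j/3}\big)\ge\tfrac18\min\{\tau V_j,1\}\ge\tfrac1{16}\mathbb E_jY_j.$$
For $x,y\in[0,1]$ we have $e^{y/64-x}\le1+y/32-x/2$, so $\mathbb E_je^{Y_j/64-X_j}\le1$. Iterating over the columns gives $\mathbb E_P\exp\sum_j(Y_j/64-X_j)\le1$. Now (B3) and (B4) imply
$$\tilde{\mathbb E}\sum_jY_j\le64\Big(\frac{\tau K}{A^2}+\frac{16s}{A^2}\Big)=\frac{1088s}{A^2}.$$

Replace a guessed column by zeros whenever it has more than $2A/\tau$ ones. On $\mathcal G$ the true column has at most $A/\tau$ ones. The modified guess therefore makes at most $\min\{E_j,3A/\tau\}\le3AY_j/\tau$ errors. Under $\tilde P$, the expected total number of errors is at most $\epsilon K$, where $\epsilon=3264/A$.

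*Entropy count.* All entropies here are under $\tilde P$. The transcript and the binary array of errors determine $Z$, column by column. That array has $NJ=K/p$ entries. By subadditivity and concavity, its entropy is at most $\epsilon K\log(e/(\epsilon p))$.

Let $|Z|=\sum_{i,j}Z_{ij}$. Applying (B3) to $-|Z|$ gives $\tilde{\mathbb E}|Z|\ge(1-e^{-1})K-16K/A^2\ge0.6K$. Since $\tilde P(Z)\le p^{|Z|}/P(\mathcal G)$, we have $\operatorname{Ent}(Z)\ge0.6K\log(1/p)-16K/A^2$. Therefore
$$3\mathsf B\ge\operatorname{Ent}(\Pi)\ge0.6K\log\frac1p-\frac{16K}{A^2}-\epsilon K\log\frac e{\epsilon p}\ge\frac K2\log\frac1p.$$
The last inequality holds for a sufficiently large universal $A$, because $p\le1/2$. Finally, (A2) gives $N\psi(k)\le K\log(e(1+7/p))\le6K\log(1/p)$. Thus $\mathsf B\ge N\psi(k)/36$.

**Step 3: the case $k>J/2$.** Now let $\alpha=1/14$, and draw the $\xi_{ij}$ independently and uniformly from $[-\alpha/D,\alpha/D]$. Their variance is $\sigma^2=\alpha^2/(3D^2)$. By Lemma 3, every such federation lies in $\mathcal P$ and has $\|\Theta^*\|_F\le2\alpha\sqrt{LHJ}/D\le\alpha\sqrt H$.

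*Linearization.* Let $\Theta'$ be the projection of $\hat\Theta$ onto the Frobenius ball of radius $\alpha\sqrt H$. Given $\Pi$, the map $\Lambda\xi=\mathcal H_\xi-\mathcal T_\xi\Theta'$ is linear, and
$$\|\Lambda\bar\xi-\Theta'\|_F^2=\|\Gamma(\Theta^*-\Theta')\|_F^2\le8H\mathcal E(\hat\Theta).\tag{B5}$$
Each $\mathcal T_{e_j}$ is positive semidefinite with trace $L$, and $\sum_j\mathcal T_{e_j}\preceq\frac D2I$. Hence
$$\sum_j\|\mathcal T_{e_j}\Theta'\|_F^2\le\tfrac12LD\alpha^2H.$$
The map $\xi\mapsto\mathcal T_\xi\Theta'$ thus has at most $4\pi\alpha^2D<J/2$ squared singular values above $LH/(8\pi)$. On the orthogonal complement of those singular directions, Lemma 3(b) and the triangle inequality give $\|\Lambda\xi\|_F^2\ge\frac{LH}{8\pi}\|\xi\|^2$. By the Courant–Fischer theorem, $\Lambda^*\Lambda\succeq\frac{LH}{8\pi}R$ for an orthogonal projector $R$ of rank $\lceil J/2\rceil$ that is determined by $\Pi$.

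Given $\Pi$, the $\xi_i$ are independent. Write $\Sigma_i$ for their conditional covariances. The conditional mean of the left side of (B5) is at least $\frac{LH}{8\pi N^2}\sum_i\operatorname{tr}(R\Sigma_i)$. It follows that
$$\frac1N\sum_i\mathbb E\operatorname{tr}(R\Sigma_i)\le\frac{192\pi c_0}k.$$

*Entropy count.* Put $\rho=e^{-4}D/(30k)$, which is below one because $k>D/14$, and let $S=\sigma^2(\rho R+I-R)$. Comparison with a Gaussian density of covariance $S$ gives
$$\mathsf h(\xi_i\mid\Pi)\le\tfrac12\mathbb E\log\det(2\pi S)+\tfrac12\mathbb E\operatorname{tr}(S^{-1}\Sigma_i).$$
Since $\mathbb E\operatorname{tr}\Sigma_i\le J\sigma^2$,
$$\frac1N\sum_i\mathsf h(\xi_i\mid\Pi)\le\frac J2\log(2\pi\sigma^2)+\frac J4\log\rho+\frac J2+\frac{96\pi c_0}{k\rho\sigma^2}.$$
The last term is a universal multiple of $c_0D$, so it is at most $J/2$ for small $c_0$. The prior entropy is $\mathsf h(\xi_i)=\frac J2\log(12\sigma^2)$. As the $\xi_i$ are independent,
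$$3\mathsf B\ge\operatorname{Ent}(\Pi)\ge\sum_i\big[\mathsf h(\xi_i)-\mathsf h(\xi_i\mid\Pi)\big]\ge\frac{NJ}4\log\frac{30k}D.$$
For $k>D/14$, (A2) gives $\psi(k)\le D\log(15ek/D)\le14J\log(30k/D)$. Thus $\mathsf B\ge N\psi(k)/168$. Together with Step 1, the two cases prove the theorem. □

### B.7 Proofs of the Consequences

*Proof of Corollary 1.* For the upper bound, apply Theorem 1 with $K$ a large constant multiple of $L/\varepsilon$, and take $C_0$ large. For the lower bound, apply Theorem 2(ii) with $K=\lfloor c_0L/\varepsilon\rfloor\ge L$. Rescaling $k$ by a constant changes $\psi(k)$ by at most a constant factor. □

*Proof of Corollary 2.* Fix a client with $q$ windows per channel and a lag $\ell$. Put $R(q)=\sum_{c\in i}\sum_{t<q}x_{c,t}x_{c,t+\ell}$. Entry $(a,a+\ell)$ of $[\mathcal S_{xx,i},\mathcal S_{xy,i}]$ equals $(R(q+a)-R(a))/n_i$. For fixed $a$, it has the same limit as $R(q)/n_i$, which is entry $(0,\ell)$. The pooled limits are therefore $\mathcal T(\gamma^*)$ and $\mathcal H(\gamma^*)$, where $\gamma^*$ is the limit of $\hat\gamma$.

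Rounding changes each entry of $\hat\gamma$ by at most $3\sqrt2DN/K=O(1/n)$. Near $\gamma^*$, no eigenvalue is truncated and the solve is Lipschitz. This proves consistency and the rate.

Entries $(a,a+\ell)$ and $(0,\ell)$ differ by at most $2L$ products per channel, divided by $n_i$. With bounded second moments, this difference is $O_p(1/n)$. The reconstructed and dense normal equations then differ by $O_p(1/n)$, and so do their solutions. □

*Proof of Proposition 1.* With the stated substitutions, $g_i[L+h]$ is entry $h$ of the FedTinyTS cross-lag profile. Since $\|u_c\|^2\le\|x_c\|^2\le2q_c$, Lemma 1(b) gives $\sum_j|p_{ij}|\le9$. Each decoded entry is thus unbiased with variance at most $18/k$. The expected message length is at most $2+18\psi(9k)\le2+162\psi(k)$.

Proposition 3 of FedTinyTS bounds each pooling weight $\alpha_i$ by $\kappa/(\kappa+\lfloor N/2\rfloor)\le2\kappa/N$. The weights sum to one, so $\sum_i\alpha_i^2\le2\kappa/N$. Clients round independently, so each of the $LH$ entries of the reconstructed cross-moment has variance at most $36\kappa/(Nk)$. The matrix $A_g$ is unchanged, and multiplying by its inverse gives the bound. □
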